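\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\Hinf}{\mathbf{H}_\infty}
\newcommand{\Htwo}{\mathbf{H}_2}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Log}{Log}

\title{The Exact Delay Limit of Universal Linear Time-invariant\\
Inverter-based Control in Power Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Plug and play stability tests for power systems rely on a multiplier that is fixed before the devices are known. This paper determines when one choice can serve devices on every time scale. The setting is the linearized swing model with inertias $M_i$, local linear time-invariant inverter controllers with known delays $\tau_i$, and a lossless network whose Laplacian is only known to satisfy $L\preceq\diag(\Gamma_i)$. Let $\Omega_i=\sqrt{\Gamma_i/M_i}$, and consider all buses with $\Omega_i\tau_i\le x$. The answer changes at $x_*=4.8096\ldots$, twice the first zero of the Bessel function $J_0$. If $x<x_*$, one fractional multiplier and one rescaled controller give stability of every such network, with a uniform robustness margin and without physical damping. If $x>x_*$, no assignment of controllers to the undamped buses stabilizes all networks, whatever test is used, although any bounded range of time scales can be served. When the $\Omega_i$ span a ratio $R$, the best margin for undamped buses is $R^{-2\nu+o(1)}$, where $x/2$ is the first positive zero of $J_\nu$. No fixed stable rational multiplier can serve all undamped buses once $x>\pi$.
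\end{abstract}

\section{Introduction}

Power grids are losing both rotating inertia and frequency-sensitive load. Inverters are expected to make up the difference, but they act on delayed measurements. They are also too numerous and too varied to be tuned together. This calls for a connection rule that each device can meet alone, and that remains valid when devices of other sizes and speeds arrive.

\citet{PM17} proposed such a rule, building on \citet{BW65} and \citet{LV06}. The operator announces a multiplier $h(s)$, and each inverter is designed to pass a local test involving $h$. This rule is called a protocol. Pates and Mallada single out the a-priori choice of $h$ as the decision on which the method depends. They suggest fitting it to typical bus models, and expect that controller synthesis can usually make up for an imperfect choice. In later work they showed that, for a broad class of fixed multipliers, the set of admitted buses cannot be enlarged, and they analysed delayed droop control with a multiplier of constant phase \citep{PM19}.

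Decentralized tests have since been developed for much richer models \citep{Hua24,HL26} and proposed as grid codes \citep{Hab26}. For a given list of devices, the best multiplier in a class can be found by semidefinite programming \citep{Gor26}, and \citet{PL26} study the conservatism caused by limited information. These works give sufficient conditions, or optimize and assess certificates for given dynamics. They leave open the question that comes first when a rule is written. Can one protocol be met by all future devices, if each is free to choose its controller? If so, how much delay can it allow?

In this paper we answer both questions for the linearized swing model with local linear time-invariant (LTI) controllers and known delays (Section~\ref{sec:model}). The network is lossless, and its Laplacian is only known to satisfy $L\preceq\diag(\Gamma_i)$. A bus with inertia $M_i$ and delay $\tau_i$ then has the natural frequency $\Omega_i=\sqrt{\Gamma_i/M_i}$. We prove that the undamped buses with $\Omega_i\tau_i\le x$ admit a plug and play design with a uniform robustness margin if and only if
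\[
x<x_*=4.8096\ldots,
\]
where $x_*/2$ is the first zero of $J_0$ (Section~\ref{sec:main}). Below this value the multiplier $h(s)=s^{-\alpha}$ with a small $\alpha>0$ is enough. The converse exhibits unstable networks, so it applies to every method of certification. It is caused by heterogeneity: a bounded range of natural frequencies can be served for any $x$, but above $x_*$ the margin decays as a power of that range, and we find the exact exponent. For comparison, on undamped buses droop control needs $\Omega_i\tau_i<\pi/2$, iDroop \citep{Mal16} needs $\Omega_i\tau_i<\pi$, and no fixed stable rational multiplier is universal beyond $\pi$ (Section~\ref{sec:idroop}).

The proofs draw on several known ideas. Conformal mapping of gain margin problems goes back to \citet{KT85}, and Bode-type integrals for delay systems to \citet{FL87}. Rescaling one control law to each agent's time scale is familiar from congestion control \citep{PDL01}. The Bessel kernel in our converse is the extremal function of a Logan-type problem for bandlimited functions \citep{GIT20}, and our controllers come from the matching quadrature formula \citep{FO93,GR95}. Our contribution is to reduce protocol design to this extremal problem, and to find an inequality that links the constraints at different time scales.

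\section{Power Network Model}\label{sec:model}

We use the input-output model of \citet{PM17}, in which the buses $P=\diag(p_1,\dots,p_n)$ are in negative feedback with the network $N=L/s$. All transfer functions are real for real $s$. The space $\Hinf$ consists of those that are bounded and analytic in $\re s>0$, and $\A\subset\Hinf$ of those that are also continuous on $\re s\ge0$. We write $\Htwo$ for the Hardy space of the right half plane, and $z_{\nu,k}$ for the $k$th positive zero of $J_\nu$. For $\nu\ge 0$, the zero $z_{\nu,1}$ is continuous, strictly increasing and unbounded as a function of $\nu$. This fact, and the product formula and asymptotics of $J_\nu$, can be found in \citet{Wat44}.

\subsection{Bus Dynamics}

A bus has inertia $M>0$, damping $D\ge0$ and an inverter with delay $\tau>0$. If the inverter feeds back the frequency through $c(s)$, which includes the factor $e^{-s\tau}$, the map from injected power to frequency is
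\[
p(s)=\frac1{Ms+D+c(s)}.
\]
We require only that the bus is stable and that the inverter does not react before time $\tau$.

\begin{assumption}\label{ass:bus}
$p\in\Hinf$, and $p(s)=\dfrac{1-e^{-s\tau}T(s)}{Ms+D}$ for some $T\in\Hinf$.
\end{assumption}

Every internally stabilizing LTI controller, of any order, gives this form with $e^{-s\tau}T=cp$. The assumption also allows delayed measurements of the local power flow. The designer knows $\tau$ and may add further delay.

\subsection{Network Dynamics}

Each bus also has a number $\Gamma_i>0$ that bounds the strength of its connection.

\begin{assumption}\label{ass:net}
$L$ is a weighted Laplacian and $L\preceq\diag(\Gamma_1,\dots,\Gamma_n)$.
\end{assumption}

This holds if the aggregate susceptances satisfy $L_{ii}\le\Gamma_i/2$, which is the condition of \citet{PM17} with $\gamma_i=2/\Gamma_i$. It also holds, after Kron reduction, if each unit is connected through its own reactance $1/\Gamma_i$ to an arbitrary lossless grid. We call the network \emph{stable} if $sI+P(s)L$ is invertible for $\re s>0$ and
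\[
N(I+PN)^{-1}=L(sI+PL)^{-1}
\]
is bounded there.

\subsection{Plug and Play Designs}

The natural frequency of a bus is $\Omega=\sqrt{\Gamma/M}$. For $x>0$, $d\ge0$ and $1\le R\le\infty$, let $\B(x,d,R)$ be the family of all buses $(M,D,\Gamma,\tau)$ with
\[
\Omega\tau\le x,\qquad D\ge dM\Omega,\qquad 1\le\Omega\le R.
\]
Thus $x$ is the normalized delay, $d$ is the physical damping that can be relied on, and $R$ is the spread of time scales. The lower limit $1$ only fixes the unit of time.

\begin{definition}
A \emph{design} assigns to every bus in a family a transfer function $p$ that meets Assumption~\ref{ass:bus}.
\begin{enumerate}
\item[(i)] It is \emph{plug and play} if every finite network of these buses (repetitions allowed) that meets Assumption~\ref{ass:net} is stable.
\item[(ii)] It has \emph{tolerance} $\delta\in[0,1)$ if these networks remain stable when each $p_i$ is replaced by $(1+\Delta_i)p_i$, for arbitrary $\Delta_i\in\A$ with $\|\Delta_i\|_\infty\le\delta$.
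\item[(iii)] It has \emph{regulation} $\zeta\in(0,1]$ if $\|p\|_\infty\le1/(\zeta M\Omega)$ for every bus.
\end{enumerate}
\end{definition}

Regulation $\zeta$ means that a bus limits its frequency deviations at least as well as a damping of $\zeta M\Omega$ would. The controller may depend in any way on the bus parameters and on the family. It may not depend on the network.

\section{A Sharp Delay Limit for Universal Protocols}\label{sec:main}

We first state the results. We then express stability as a constraint on phases, construct the controllers, and prove the converse. The section ends with a plug and play interpretation.

\subsection{The Threshold and the Decay Exponent}

On the imaginary axis, the test of \citet{PM17} reads
\begin{equation}\label{eq:test}
\re\Big\{h(j\omega)\Big(\frac{j\omega}{\Gamma_i}+p_i(j\omega)\Big)\Big\}>0,\qquad\omega>0,
\end{equation}
where $sh(s)$ is positive real. Set $x_*=2z_{0,1}=4.8096\ldots$

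\begin{theorem}\label{thm:threshold}
\leavevmode
\begin{enumerate}
\item[(a)] Let $x<x_*$. There are $\alpha,\delta,\zeta\in(0,1)$ and a rational $k\in\Hinf$, depending only on $x$, with the following property. Give every bus with $\Omega\tau\le x$, for any $\Omega>0$ and $D\ge0$, the controller
\begin{equation}\label{eq:controller}
c(s)=M\Omega\,e^{-sx/\Omega}\,k(s/\Omega).
\end{equation}
Then every bus passes \eqref{eq:test} with $h(s)=s^{-\alpha}$, and the design is plug and play with tolerance $\delta$ and regulation $\zeta$.
\item[(b)] If $x\ge x_*$, no design for $\B(x,0,\infty)$ has positive tolerance. If $x>x_*$, no design for $\B(x,0,\infty)$ is plug and play.
\end{enumerate}
\end{theorem}

The next theorem describes what remains possible above the threshold. We set $R^{-2\nu}=0$ when $R=\infty$.

\begin{theorem}\label{thm:cascade}
Let $x>x_*$, and define $\nu>0$ by $2z_{\nu,1}=x$.
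\begin{enumerate}
\item[(a)] There is a constant $C=C(x)$ such that any tolerance $\delta$ and any regulation $\zeta$ of a plug and play design for $\B(x,d,R)$ satisfy
\[
\delta\le C(d+R^{-2\nu}),\qquad \zeta^2\le C(d+R^{-2\nu}).
\]
\item[(b)] For each $\nu'>\nu$ there is a constant $c_1=c_1(x,\nu')>0$ with the following property. If $d\le1$ and $(d,R)\ne(0,\infty)$, then some plug and play design for $\B(x,d,R)$ has both
\[
\delta\ge c_1(d+R^{-2\nu'}),\qquad \zeta^2\ge c_1(d+R^{-2\nu'}).
\]
\end{enumerate}
\end{theorem}

In particular, for $d=0$ the best tolerance is $R^{-2\nu+o(1)}$ and the best regulation is $R^{-\nu+o(1)}$ as $R\to\infty$. For example, $x=2\pi$ gives $\nu=1/2$.

\subsection{Protocols as Phase Constraints}

Define
\[
f_i(s)=1+\frac{\Gamma_ip_i(s)}s,\qquad
\Pi(\psi)=\{w\in\mathbb C:\im(e^{-j\psi}w)<0\}.
\]
The set $\Pi(\psi)$ is the half plane of arguments between $\psi-\pi$ and $\psi$. With $\psi(\omega)=-\arg h(j\omega)\in[0,\pi]$, test \eqref{eq:test} says that $f_i(j\omega)\in\Pi(\psi(\omega))$. The first lemma is the criterion of \citet{PM17,PM19}. We include a proof because our multipliers need not be bounded or rational.

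\begin{lemma}\label{lem:suff}
Let $p_i\in\A$ with $p_i(0)>0$. Suppose that, for some $\psi:(0,\infty)\to[0,\pi]$, we have $f_i(j\omega)\in\Pi(\psi(\omega))$ for all $i$ and all $\omega>0$. Then the network is stable for every $L$ that meets Assumption~\ref{ass:net}.
\end{lemma}

\begin{proof}
Let $\Gamma=\diag(\Gamma_i)$. For $t\in[0,1]$ and $\theta\in\mathbb C^n$, put $u=tL\theta$ and $v=s\theta+Pu$. On a small half disc around the origin we have $\re p_i\ge\epsilon>0$ for all $i$. There $\re u^*v\ge\epsilon|u|^2$, so $|u|\le|v|/\epsilon$. Hence, on this half disc without the origin, $sI+tPL$ is invertible and $L(sI+PL)^{-1}$ is bounded. The same is clear for large $|s|$.

Now let $s=j\omega$ with $\omega>0$, and suppose that $v=0$ and $\theta\ne0$. Then $u\ne0$. From $0\preceq tL\preceq\Gamma$ we get $u^*\Gamma^{-1}u\le u^*\theta$, and so
\[
\sum_i\frac{|u_i|^2}{\Gamma_i}f_i(j\omega)=u^*\Gamma^{-1}u-u^*\theta\in(-\infty,0].
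\]
This is impossible, because $\Pi(\psi(\omega))$ is a convex cone that misses $(-\infty,0]$. Negative $\omega$ follows by conjugation.

Thus $\det(sI+tPL)$ has no zero on the boundary of a large half annulus, for any $t$. It has none inside for $t=0$, and by the argument principle none for $t=1$. Boundedness on the half annulus follows by compactness.
\end{proof}

Conversely, stability forces a phase constraint even when no multiplier was used in the design.

\begin{lemma}\label{lem:nec}
Consider a collection of pairs $(p,\Gamma)$ with $p\in\Hinf$. Suppose that every network of copies of them that meets Assumption~\ref{ass:net} is stable. Then, in $\re s>0$, each $f$ avoids $(-\infty,0]$, and the principal arguments of any two satisfy $|\arg f-\arg\tilde f|\le\pi$.
\end{lemma}

\begin{proof}
Join two copies of one bus by a line of susceptance $B\in(0,\Gamma/2]$. The matrix $sI+PL$ is singular where $f(s)=1-\Gamma/(2B)$, and these values fill $(-\infty,0]$. This proves the first claim.

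Suppose that $\arg f-\arg\tilde f>\pi$ at some point. Both functions tend to $1$ at infinity, so the difference equals $\pi$ at another point. There the nonconstant analytic function $f/\tilde f$ is negative. By the open mapping theorem, it takes a value $-m\Gamma/(\tilde m\tilde\Gamma)$, with $m,\tilde m$ positive integers, at some $s$ with $\re s>0$.

Take $m$ copies of the first bus and $\tilde m$ of the second. With $g=(\Gamma_i)_i$, let
\[
L=\diag(g)-gg^{\mathsf T}/\textstyle\sum_i\Gamma_i .
\]
This describes units connected through their reactances to one busbar, and it meets Assumption~\ref{ass:net}. Put $u_i=\Gamma_i/f_i(s)$ and $\theta_i=1/f_i(s)-1$. Since $\sum_iu_i=0$, we have $L\theta=u\ne0$. Also $s\theta_i+p_i(s)u_i=0$ for every $i$. So $sI+PL$ is singular, a contradiction.
\end{proof}

\subsection{Construction of the Controllers}

We use the quadrature formula of \citet{FO93} and \citet{GR95}. Let $\nu>-1$ and $z>0$, and let $g$ be entire of exponential type at most $2z$, with $|y|^{2\nu+1}g(y)$ integrable on $\mathbb R$. Then
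\begin{equation}\label{eq:quad}
\int_{\mathbb R}|y|^{2\nu+1}g(y)\,dy=\sum_{k\ge1}w_k\big(g(y_k)+g(-y_k)\big),
\qquad y_k=\frac{z_{\nu,k}}z,\quad
w_k=\frac{2z_{\nu,k}^{2\nu}}{z^{2\nu+2}J_\nu'(z_{\nu,k})^2}.
\end{equation}
The weights are positive, and $w_k=O(k^{2\nu+1})$. The formula yields a delayed filter that provides damping below the natural frequency and only limited negative damping above it.

\begin{lemma}\label{lem:filter}
Let $\nu\ge0$ and $0<x<2z_{\nu,1}$. There are $\eta>0$ and a rational $k_1\in\Hinf$ such that $G(s)=e^{-sx}k_1(s)$ satisfies
\begin{equation}\label{eq:filter}
\re G(jy)\ge y^{2\nu+1}(1-y^2)+\eta,\qquad y\ge0.
\end{equation}
\end{lemma}

\begin{proof}
Put $a=2\nu+1$. Choose $z$ with $x<2z<2z_{\nu,1}$, so that $y_1>1$ in \eqref{eq:quad}. Let $E\ne0$ be a real even Schwartz function with spectrum in $[-(z-x/2),z-x/2]$. Let $\Phi(y)$ be the multiple of $\int_y^\infty tE(t)^2dt$ with $\Phi(y_1)=1$. Then $\Phi$ is a positive even Schwartz function, it decreases on $[0,\infty)$, and its spectrum lies in $[-(2z-x),2z-x]$. Define the finite even signed measure
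\[
d\lambda=(y_1^2-y^2)\,\Phi(y)\,\big(|y|^a\,dy-d\lambda_0\big),
\]
where $\lambda_0$ has mass $w_k$ at each of $\pm y_k$. By \eqref{eq:quad},
\begin{equation}\label{eq:gap}
\int e^{jty}\,d\lambda(y)=0,\qquad |t|\le x.
\end{equation}
The atoms of $\lambda$ are nonnegative, and $(y_1^2-y^2)\Phi(y)\ge y_1^2-y^2$. Therefore $d\lambda\ge(y_1^2-y^2)|y|^a\,dy$.

Let $\rho$ be the convolution of $\lambda$ with the Gaussian density of variance $\sigma^2$. Let $\xi$ be a standard normal variable and $v(y)=\mathbb E|y+\sigma\xi|^a$. Since $a\ge1$, the function $v$ is even and convex, with $v(y)\ge|y|^a$ and $v(y)\ge v(0)=\sigma^a\mathbb E|\xi|^a$. Taylor's theorem gives
\[
\mathbb E|y+\sigma\xi|^{a+2}\le|y|^{a+2}+C\sigma^2(|y|^a+\sigma^a)\le|y|^{a+2}+C'\sigma^2v(y),
\]
with constants that depend only on $a$. Fix $\sigma$ so small that $2\eta:=(y_1^2-1-C'\sigma^2)v(0)$ is positive. Then
\[
\rho(y)\ge(y_1^2-C'\sigma^2)v(y)-|y|^{a+2}\ge|y|^a(1-y^2)+2\eta.
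\]

The function $\rho$ is the Fourier transform of $r(t)=(2\pi)^{-1}e^{-\sigma^2t^2/2}\int e^{jty}d\lambda(y)$. This function is real, even and integrable, and by \eqref{eq:gap} it vanishes on $[-x,x]$. Hence
\[
k_0(s)=2\int_0^\infty r(t+x)e^{-st}\,dt
\]
satisfies $\re\{e^{-jxy}k_0(jy)\}=\rho(y)$. Finally, $k_0$ belongs to $\A$ and vanishes at infinity, so it is a uniform limit of real polynomials in $(1-s)/(1+s)$. Let $k_1$ be such a polynomial within distance $\eta$ of $k_0$.
\end{proof}

The next lemma shows that a small multiple of such a filter meets a protocol. A slow lag term is added to improve the regulation.

\begin{lemma}\label{lem:comply}
Let $\nu\ge0$ and $x,\eta>0$, and let $G\in\A$ satisfy \eqref{eq:filter}. There are $\mu_0,c_0\in(0,1/2)$, depending only on $\nu,x,\eta$ and $\|G\|_\infty$, with the following property. For $0<\mu\le\mu_0$, $d\ge0$ and $0\le x'\le2x$, put
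\[
b=\sqrt{\frac{\eta\mu}{4x}},\qquad Z(s)=s+d+\mu G(s)+e^{-sx'}\frac{b^2}{s+b}.
\]
Then $b\le 1$, $Z(0)>0$, and $|Z|\ge b/10$ on $\re s\ge0$. Moreover, for all $y>0$ and all complex $\Delta$ with $|\Delta|\le c_0\mu$,
\begin{equation}\label{eq:comply}
1+\frac{1+\Delta}{jyZ(jy)}\in\Pi\big(\arctan(\mu y^{2\nu})\big).
\end{equation}
\end{lemma}

\begin{proof}
Below, $C$ denotes constants that depend only on $\nu,x,\eta$ and $\|G\|_\infty$. Since $|e^{-sx'}-1|\le2x|s|$, removing the delay from the last term of $Z$ changes it by at most $2xb^2=\eta\mu/2$. Thus $Z$ is within $Cb^2$ of $Z_0=s+d+b^2/(s+b)$. If $|s|\le2b$, then $\re Z_0\ge b/9$. Otherwise $|Z_0|\ge2b-b/2$. This proves the first claims for small $\mu_0$.

Write $Z(jy)=jy+d+V$. The same estimate gives
\begin{equation}\label{eq:V}
\re V\ge\mu\big(y^{2\nu+1}(1-y^2)+\eta/2\big),\qquad
\re V\ge-C\mu,\qquad |V|\le C\sqrt\mu\le1,
\end{equation}
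again for small $\mu_0$. Put $Y_0=jyZ(jy)$ and $Y=Y_0/(1+\Delta)$, so that $|Y-Y_0|=|\Delta||Y|$. Condition \eqref{eq:comply} is equivalent to
\[
Q:=\im Y+\mu y^{2\nu}\big(|Y|^2+\re Y\big)>0.
\]

For $y\ge2$ we have $|Y|\ge\frac23|\re Y_0|\ge y^2/3$ and $\im Y\ge-C\mu y-\mu|Y|$. So $Q/\mu\ge|Y|^2-2|Y|-Cy$. This is positive for all $y\ge\bar y$, where $\bar y$ does not depend on $\mu$, $d$ or $\Delta$.

For $y\le\bar y$ we have $|Y-Y_0|\le C|\Delta|y(1+d)$. Also $\re Y=-y^2+\epsilon$, with $|\epsilon|\le y|V|+|Y-Y_0|$. Hence
\[
|Y|^2+\re Y\ge(\re Y)^2+\re Y\ge y^4-y^2-C|\epsilon|.
\]
Now use $\im Y_0=y(d+\re V)$ and \eqref{eq:V}. The two terms in $y^{2\nu+2}(1-y^2)$ cancel, leaving
\[
Q\ge y\big(d+\mu\eta/2-C\mu^{3/2}-C|\Delta|(1+d)\big).
\]
This is positive once $\mu_0$ and $c_0$ are small.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:threshold}(a) and~\ref{thm:cascade}(b)]
In each case we arrange that $p(s)=1/(M\Omega Z(s/\Omega))$, with $Z$ as in Lemma~\ref{lem:comply} and $x'=x$. The perturbed $f(j\omega)$ is then the left side of \eqref{eq:comply} at $y=\omega/\Omega$. The controllers contain the delay $x/\Omega\ge\tau$, so Assumption~\ref{ass:bus} holds. If the angle in \eqref{eq:comply} is the same function of $\omega$ for all buses, Lemma~\ref{lem:suff} applies to the perturbed network. It gives tolerance $c_0\mu$ and regulation $b/10$, evaluated at the smallest $\mu$ in use.

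For Theorem~\ref{thm:threshold}(a), take $G$ from Lemma~\ref{lem:filter} with $\nu=0$. Use $\mu=\mu_0$ at every bus, and let the damping term in $Z$ be $D/(M\Omega)$. This is \eqref{eq:controller} with $k=\mu_0k_1+b^2/(s+b)$. The angle is the constant $\arctan\mu_0$, which corresponds to $h=s^{-\alpha}$ with $\alpha=\frac2\pi\arctan\mu_0$.

For Theorem~\ref{thm:cascade}(b), take the better of the following two designs.

If $R<\infty$, apply both lemmas with $\nu'$, which is allowed because $x<2z_{\nu',1}$. Give each bus the gain $\mu=\mu_0(\Omega/R)^{2\nu'}$. The angle is then $\arctan(\mu_0(\omega/R)^{2\nu'})$ for all buses, and $\mu\ge\mu_0R^{-2\nu'}$.

If $d>0$, note that $G=1$ satisfies \eqref{eq:filter} with $\nu=0$ and $\eta=1/2$. Take $\mu=\mu_0d$, and let the term $\mu G$ be part of the physical damping. The remaining damping $D/(M\Omega)-\mu$ is nonnegative. The inverter supplies only the delayed lag term, and the angle is the constant $\arctan\mu$.
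\end{proof}

\subsection{The Converse}

In this subsection $x=2z_{\nu,1}$ with $\nu\ge0$, and $C$ denotes constants that depend only on $x$. Integrals without limits are over $(0,\infty)$. Define
\[
U(y)=\prod_{k\ge1}\Big(1-\frac{z_{\nu,1}^2y^2}{z_{\nu,k}^2}\Big)^2,\qquad
F(y)=\frac{yU(y)}{1-y^2},\qquad
W(y)=\int_0^yF(t)\,t^{2\nu}\,dt.
\]
The function $U$ is a positive multiple of $y^{-2\nu}J_\nu(xy/2)^2$. It is even and entire of exponential type $x$. It has a double zero at $1$, and $U(j\sigma)\ge1$ for real $\sigma$. The kernel $F$ is nonnegative on $(0,1)$, nonpositive on $(1,\infty)$, and $O(y^{-2\nu-2})$ at infinity.

For $\nu>-1$ and $\re w>0$, we have $\int tJ_\nu(t)^2(t^2+w^2)^{-1}dt=I_\nu(w)K_\nu(w)$, where $I_\nu$ and $K_\nu$ are the modified Bessel functions \citep[6.535]{GR07}. Put $w=\epsilon+jz_{\nu,1}$ and let $\epsilon\downarrow0$. Since $|t^2+w^2|\ge|t^2-z_{\nu,1}^2|$ and $I_\nu(jz_{\nu,1})=0$, dominated convergence gives
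\begin{equation}\label{eq:bessel}
\int\frac{tJ_\nu(t)^2}{z_{\nu,1}^2-t^2}\,dt=0.
\end{equation}
Thus $W(\infty)=0$. It follows that $W>0$ on $(0,\infty)$, and that $W(y)=\int_y^\infty|F(t)|t^{2\nu}dt$ for $y\ge1$. By the asymptotics of $J_\nu$, the product $yW(y)$ has a finite positive limit at infinity. At the origin, $W(y)=O(y^{2\nu+2})$. Hence
\begin{equation}\label{eq:W}
\int W(y)\,y^{-2\nu-1}dy<\infty,\qquad
|F(y)|\le C\,W(y)\,y^{-2\nu-1}\quad(y\ge1).
\end{equation}

\begin{proof}[Proof of Theorems~\ref{thm:threshold}(b) and~\ref{thm:cascade}(a)]
Take a plug and play design for $\B(x,d,R)$ with tolerance $\delta\ge0$. We may assume $R<\infty$, since a design for $R=\infty$ restricts to every finite $R$.

\emph{Step 1: a common phase function.}
For each rational $\Omega\in[1,R]$, let $f_\Omega$ belong to the bus $(M,D,\Gamma,\tau)=(1,d\Omega,\Omega^2,x/\Omega)$. Add the perturbed functions $1+(1+\Delta)(f_\Omega-1)$, where $\Delta=\pm\delta(s-q)/(s+q)$ and $q>0$ is rational. Lemma~\ref{lem:nec} applies to this countable collection.

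At almost every $j\omega$, all these functions have nonzero boundary values, and their arguments, being bounded and harmonic, have boundary values too. Let $\psi(\omega)$ be the larger of $0$ and the supremum of the boundary arguments. Then, for every $f$ in the collection and almost every $\omega>0$,
\begin{equation}\label{eq:band}
0\le\psi(\omega)\le\pi,\qquad\psi(\omega)-\pi\le\arg f(j\omega)\le\psi(\omega).
\end{equation}

Fix a rational $\Omega$. Write $f(s)=f_\Omega(\Omega s)$ and $\beta(y)=\arg f(jy)$. Define the slack
\[
S(y)=\begin{cases}\beta(y)+\pi-\psi(\Omega y),&y<1,\\ \psi(\Omega y)-\beta(y),&y>1,\end{cases}
\]
which lies in $[0,\pi]$. At each frequency the values of the perturbations are dense in the circle $|\Delta|=\delta$. So the circle with centre $f(jy)$ and radius $\delta|f(jy)-1|$ lies in the closure of $\Pi(\psi(\Omega y))$. The distance from $f(jy)$ to the boundary of this half plane is $|f(jy)|\sin S(y)$. Since $|1-w|\ge|\arg w|/\pi$ for every $w\ne0$, we obtain
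\begin{equation}\label{eq:slack}
S\ge\delta\,|1-1/f|\ge\delta|\beta|/\pi .
\end{equation}

\emph{Step 2: a sum rule imposed by the delay.}
The uncontrolled bus has $f^\circ(s)=1+1/(s(s+d))$, which also avoids $(-\infty,0]$ in $\re s>0$. Its boundary argument is $-\pi\one_{y<1}+e(y)$, where
\[
e(y)=\arctan\frac dy+\arctan\frac{dy}{1-y^2},\qquad |e(y)|\le\frac d{y|1-y^2|}.
\]
For $y>1$, the bound uses that $\arctan$ is odd and $1$-Lipschitz. Because $U$ has a double zero at $1$,
\begin{equation}\label{eq:e}
\int|F||e|\le d\int\frac{U(y)}{(1-y^2)^2}\,dy=Cd.
\end{equation}
Let $\Lambda=\Log f-\Log f^\circ$. Its imaginary part is bounded, with boundary values
\begin{equation}\label{eq:phi}
\varphi(y)=\beta(y)+\pi\one_{y<1}-e(y)=\psi(\Omega y)+S(y)\sgn(1-y)-e(y).
\end{equation}
An analytic function on the disc with bounded imaginary part has square summable Taylor coefficients. After a Cayley transform, this gives $\Lambda/(1+s)\in\Htwo$. By Assumption~\ref{ass:bus}, $e^{sx}\Lambda(s)=O(|s|^{-2})$ as $|s|\to\infty$ in $\re s>0$. Together these facts give $e^{sx}\Lambda\in\Htwo$.

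By the Phragm\'en--Lindel\"of principle, $e^{-sx}U(js)$ is bounded in $\re s>0$. So $\Lambda(s)U(js)\in\Htwo$. Cauchy's formula recovers this function from its imaginary part on the axis:
\begin{equation}\label{eq:poisson}
\Lambda(\sigma)U(j\sigma)=-\frac2\pi\int\varphi(y)\frac{yU(y)}{y^2+\sigma^2}\,dy,\qquad\sigma>0.
\end{equation}
The same argument applies with the entire function $U(y)/(1-y^2)$ in place of $U$. Multiply that version by $\sigma^2$ and let $\sigma\to\infty$. The left side is $O(\sigma^{-2})$, so
\begin{equation}\label{eq:sumrule}
\int F\varphi=0.
\end{equation}
Put $I(\Omega)=\int F(y)\psi(\Omega y)\,dy$. By \eqref{eq:e}, \eqref{eq:phi} and the sign pattern of $F$,
\begin{equation}\label{eq:onescale}
I(\Omega)+\int|F|S=\int Fe\le Cd.
\end{equation}
Dilation is continuous in $L^1$, so $I$ is continuous. Hence $I(\Omega)\le Cd$ on all of $[1,R]$.

\emph{Step 3: linking the time scales.}
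Define
\[
m(\Omega)=\int W(\omega/\Omega)\,\psi(\omega)\,\omega^{-2\nu-1}\,d\omega.
\]
By \eqref{eq:W} and \eqref{eq:band}, $0\le m(\Omega)\le C\Omega^{-2\nu}$. Fubini's theorem and the substitution $y=\omega/\Omega$ give
\begin{equation}\label{eq:link}
\int_1^RI(\Omega)\,\Omega^{-2\nu-1}d\Omega
=\int\psi(\omega)\,\omega^{-2\nu-1}\int_{\omega/R}^{\omega}F(y)y^{2\nu}\,dy\,d\omega
=m(1)-m(R).
\end{equation}
Suppose that $\nu>0$, and put $\varepsilon=d+R^{-2\nu}$. Then \eqref{eq:link} gives $m(1)\le C\varepsilon$, and \eqref{eq:W} gives $\int_1^\infty|F|\psi\le C\varepsilon$. Add twice this integral to \eqref{eq:onescale} at $\Omega=1$. For this slowest bus we obtain
\begin{equation}\label{eq:master}
\int|F|\,(\psi+S)\le C\varepsilon,
\qquad\text{and hence}\qquad
\int|F||\varphi|\le C\varepsilon .
\end{equation}

\emph{Step 4: tolerance and regulation.}
We continue with $\nu>0$ and $\Omega=1$. On $(0,1)$ we have $|\beta|\ge\pi-\psi-S$, so \eqref{eq:slack} gives $\delta\le2(\psi+S)$. Multiply by $F$, integrate over $(0,1)$, and use \eqref{eq:master}. This gives $\delta\le C\varepsilon$.

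Next suppose that this bus has $\|p\|_\infty\le1/\zeta$ with $\zeta\le1$, and put $\sigma=\zeta/8$. If $d\ge\sigma$, then $\zeta^2\le8d$. Otherwise
\[
f^\circ(\sigma)\ge32/\zeta^2,\qquad 0<f(\sigma)\le1+\frac1{\zeta\sigma}\le9/\zeta^2,
\]
and so $|\Lambda(\sigma)|\ge1$. Since $y^2+\sigma^2\ge\sigma^2|1-y^2|$, formula \eqref{eq:poisson} gives $\sigma^2\le\frac2\pi\int|F||\varphi|$. In both cases $\zeta^2\le C\varepsilon$. This proves Theorem~\ref{thm:cascade}(a).

For $d=0$ and $R=\infty$, the slowest bus has some fixed $\zeta>0$, because $p\in\Hinf$. But we have shown that $\zeta^2\le CR^{-2\nu}$ for every finite $R$. So no plug and play design for $\B(x,0,\infty)$ exists when $x>x_*$.

\emph{Step 5: the threshold itself.}
Let $\nu=0$ and $d=0$, and put $\kappa=\int_0^1F>0$. For each rational $\Omega$, \eqref{eq:sumrule} reads $\int F\beta=-\pi\kappa$. By \eqref{eq:slack}, $\int|F|S\ge\delta\kappa$. So \eqref{eq:onescale} and continuity give $I\le-\delta\kappa$ on $[1,R]$. Then \eqref{eq:link} yields $\delta\kappa\log R\le m(R)\le C$. Letting $R\to\infty$ gives $\delta=0$.
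\end{proof}

\subsection{Consequences for Plug and Play Operation}

Theorem~\ref{thm:threshold}(a) gives a connection procedure that needs no list of expected devices.
\begin{enumerate}
\item The operator fixes $x<x_*$ and publishes the filter $k$.
\item A unit checks that $M_i\ge\Gamma_i\tau_i^2/x^2$. If so, it installs \eqref{eq:controller} and connects.
\end{enumerate}
By part (b), no LTI rule for undamped buses on all time scales can lower this inertia requirement below $\Gamma_i\tau_i^2/x_*^2\approx\Gamma_i\tau_i^2/23.1$.

\emph{The mechanism.} By \eqref{eq:sumrule}, a delayed inverter that damps the modes below its natural frequency has negative damping at some higher frequencies. Faster units resonate there and have to supply the missing damping. This creates negative damping at still higher frequencies. Identity \eqref{eq:link} shows that above the threshold this burden grows, on average, at least like $\omega^{2\nu}$. Since a phase allowance cannot exceed $\pi$, the slowest inverters must be almost switched off. For $R=\infty$ and $0<d\le1$, the best tolerance is of the order of the physical damping $d$.

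\emph{Robustness.} Inequality \eqref{eq:filter} persists, with $\eta/2$, when the delay in $G$ changes slightly. If Lemma~\ref{lem:comply} is applied with $\eta/2$, the design therefore also withstands small independent relative errors in the delays. By Lemma~\ref{lem:suff}, any other device with $p\in\A$ and $p(0)>0$ that passes \eqref{eq:test} may join. This includes every load bus $p=1/D$ with $D>0$.

\emph{Aggregate susceptance.} Suppose that only networks with $L_{ii}\le\Gamma_i/2$ have to be stabilized. The positive results still apply. The negative results still apply to every design certified through Lemma~\ref{lem:suff}. For arbitrary designs they hold with $x/\sqrt2$ in place of $x$, because $L\preceq\diag(\Gamma_i/2)$ implies $L_{ii}\le\Gamma_i/2$. The threshold for this smaller class of networks thus lies in $[x_*,\sqrt2x_*]$. We do not determine it.

\emph{Scope.} The constants $\alpha,\delta,\zeta$ come from a low gain construction and have not been optimized. The converse does not cover time-varying or adaptive controllers, or communication between buses.

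\section{Comparison with iDroop and Rational Multipliers}\label{sec:idroop}

Consider an undamped bus with the delayed iDroop controller
\[
c(s)=e^{-s\tau}\frac{K_1s+K_2K_0}{s+K_2},\qquad K_0,K_2>0,\quad K_1\ge0.
\]
The gain of the loop $c/(Ms)$ decreases strictly from infinity to zero. By the Nyquist criterion, the bus is stable only if the phase at gain crossover exceeds $-\pi$. The phase is below $-\pi$ for all $\omega\ge\pi/\tau$. So, for a stable bus, the loop equals $-g$ with $0<g<1$ at some $\omega_1<\pi/\tau$. Two such buses joined by a line with $2B=M\omega_1^2(1-g)$ have a pole at $j\omega_1$. If $\Omega\tau\ge\pi$, this line meets Assumption~\ref{ass:net}. Hence iDroop needs $\Omega\tau<\pi$. The same argument gives $\Omega\tau<\pi/2$ for droop. Compared with the limit in Theorem~\ref{thm:threshold}, these controllers need at least $2.3$ and $9.3$ times as much inertia.

A simple controller already covers $x=\pi$. Take the double lead
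\[
k_1(s)=\frac{(s+1/2)^2}{(1+s/n)^2}
\]
with $n$ large. We check \eqref{eq:filter} for $\nu=0$ and $x=\pi$. For $y\ge2$ it follows from $|k_1(jy)|\le y^2+1/4\le y^3-y-1$. On $[0,2]$, by uniform convergence as $n\to\infty$, it suffices to show that
\[
g(y)=(\tfrac14-y^2)\cos\pi y+y\sin\pi y+y^3-y
\]
is positive. There are three ranges.
\begin{enumerate}
\item On $[0,1]$, put $t=|y-1/2|$. From $\sin\pi t\ge2t$ and $\cos\pi t\ge1-5t^2$ we get $g\ge t^2(1-3y)+y^3$. This is positive, since $t\le y/2$ when $y\ge1/3$.
\item On $[1,3/2]$, put $t=y-1$. From $\cos\pi t\ge1-2t$ we get $g/y\ge3/4+t-\min(1,\pi t)>0$.
\item On $[3/2,2]$, put $t=y-3/2$. Tangent lines to concave functions, at $t=0$ and $t=1/6$ respectively, give $y-1/(4y)\le4/3+10t/9$ and $\frac43\sin\pi t+\cos\pi t\le1.2+2.06t$. Hence $g/y\ge0.05-0.18t+t^2>0$.
\end{enumerate}
So a third order filter $k$ in \eqref{eq:controller} serves every bus with $\Omega\tau\le\pi$, in networks of any size.

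Finally we return to the choice of $h$. The example in \citet{PM17} uses $h(s)=1/(1+s/\omega_0)$. The next result shows that synthesis cannot make this choice, or any other stable rational one, universal in the range $\pi<x<x_*$.

\begin{proposition}
Let $h\in\Hinf$ be rational with $sh(s)$ positive real, and let $x>\pi$. For all sufficiently large $\Omega$, no bus with $D=0$ and $\Omega\tau=x$ that meets Assumption~\ref{ass:bus} passes \eqref{eq:test}.
\end{proposition}

\begin{proof}
The function $r(\omega)=\re\{j\omega h(j\omega)\}$ is even, rational, bounded and nonnegative. Let
\[
E(y)=\frac{\cos(xy/2)}{1-(xy/\pi)^2}.
\]
The function $sh(s)T(s)e^{-s\tau}E(js/\Omega)^2$ is analytic and $O((1+|s|)^{-3})$ in $\re s>0$. Its integral along the imaginary axis therefore vanishes. Assumption~\ref{ass:bus} gives
\[
\omega^2f(j\omega)=\omega^2-\Omega^2+\Omega^2e^{-j\omega\tau}T(j\omega).
\]
Suppose that \eqref{eq:test} holds, that is, $\re\{j\omega hf\}>0$. Multiplying by $\omega^2E(\omega/\Omega)^2$ and integrating gives
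\begin{equation}\label{eq:rational}
\int_0^\infty r(\Omega y)(y^2-1)E(y)^2\,dy>0.
\end{equation}
This excludes $r\equiv0$. Two cases remain.

If $r(\infty)>0$, use \eqref{eq:bessel} with $\nu=-1/2$, which says that $\int y^2E^2=(\pi/x)^2\int E^2$. As $\Omega\to\infty$, the left side of \eqref{eq:rational} tends to $r(\infty)\big((\pi/x)^2-1\big)\int E^2<0$.

If $r(\infty)=0$, then $r(\omega)=O(\omega^{-2})$. So $\Omega\int r(\Omega y)y^2E^2\,dy\to0$, while $\Omega\int r(\Omega y)E^2\,dy\to\int r>0$.

In both cases \eqref{eq:rational} fails for large $\Omega$.
\end{proof}

\end{document}
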